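# How small must the tolerance be? A sharp threshold for the relative standard deviation stopping rule in Markov chain Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

The relative standard deviation rule of Flegal and Gong ends a Markov chain Monte Carlo (MCMC) simulation when the estimated effective sample size reaches a level $K$ of order $\epsilon^{-2}$, where $\epsilon$ is a unit-free tolerance. We determine how $K$ must grow with the relaxation time $\tau$. Fix any output distribution with finite variance, and consider stationary samplers that are never more efficient than independent sampling. Suppose the rule runs for at least $K$ iterations and uses batch size $\sqrt n$ rounded down to a power of two. Then the studentized error at termination is asymptotically standard Normal, uniformly over these samplers, if and only if $\sqrt K\,\Psi(\tau/K)\to0$, where $\Psi$ is an integrated interquantile range. This means $K\gg\tau^2$ for bounded output and $K\gg\tau^{2(p-1)/(p-2)}$ for Pareto tails of index $p>2$. For quantiles of continuous distributions, with order statistic intervals, the threshold is again $K\gg\tau^2$. When $\sqrt K\,\Psi(\tau/K)\to\infty$, the worst-case coverage tends to zero, and no procedure based on the output alone can stay accurate while spending $O(K)$ iterations on independent draws. For batch size $\lfloor\sqrt n\rfloor$ we locate the threshold up to a logarithmic factor.

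## 1 Introduction

Fixed-width rules end an MCMC simulation once a confidence interval is short enough (Glynn and Whitt, 1992; Jones et al., 2006). Flegal and Gong (2015) proposed measuring the width against the standard deviation of the target, so that a single tolerance $\epsilon$ can serve for parameters of any size. Their rule amounts to waiting until the estimated effective sample size passes a level that does not depend on the sampler (Gong and Flegal, 2016; Vats et al., 2019).

The supporting theorem fixes the Markov chain and lets $\epsilon\to0$. It does not say which chains a given $\epsilon$ can handle, or whether a different rule could handle more of them at the same cost. This paper addresses both questions.

We need some notation. Let $X_0,X_1,\dots$ be a stationary Markov chain with kernel $P$ and invariant distribution $\pi$. Let $Y_i=g(X_i)$ have distribution function $F$, mean $\theta$ and variance $\lambda^2\in(0,\infty)$. For a positive integer $\tau$, the chain has *relaxation time at most $\tau$* if
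$$
\|Pf\|_2\le(1-1/\tau)\|f\|_2\qquad\text{for all } f\in L^2(\pi)\text{ with }\pi f=0. \tag{1}
$$
Reversibility is not assumed. Write $\sigma^2(f)$ for the asymptotic variance in the central limit theorem (CLT) for $f$. We call the chain *nonantithetic* if $\sigma^2(f)\ge\operatorname{Var}_\pi f$ for every $f\in L^2(\pi)$. Reversible kernels with nonnegative spectrum have this property.

Let $\hat\theta_n$ and $\hat\lambda_n^2$ be the mean and variance of the sample $Y_0,\dots,Y_{n-1}$. With batch size $b_n$, there are $a_n=\lfloor n/b_n\rfloor$ complete batches, with means $\bar Y_j$. The batch means (BM) estimator is
$$
\hat\sigma_n^2=\frac{b_n}{a_n-1}\sum_{j=1}^{a_n}(\bar Y_j-\hat\theta_n)^2 .
$$
Fix $\delta\in(0,1/2)$ and let $z$ be the upper $\delta/2$ point of the standard Normal distribution. Given a minimum effort $n^*$, the relative standard deviation rule stops at
$$
T=\inf\{n\ge n^*:\ 2z\hat\sigma_n/\sqrt n+1/n\le\epsilon\hat\lambda_n\} \tag{2}
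$$
and reports the interval $C[T]=\hat\theta_T\pm z\hat\sigma_T/\sqrt T$. Put
$$
K=4z^2/\epsilon^2,\qquad Z_T=\sqrt T\,(\hat\theta_T-\theta)/\hat\sigma_T .
$$
Apart from the term $1/n$, the rule waits until $n\hat\lambda_n^2/\hat\sigma_n^2\ge K$. Throughout we take $n^*\ge K$, as Vats et al. (2019) recommend.

Our results depend on $F$ through the function
$$
\Psi(m)=\frac1\lambda\int_0^{\min(m,1/2)}\{F^{-1}(1-u)-F^{-1}(u)\}\,du ,
$$
which is continuous, nondecreasing and concave. Up to constants, $\Psi(m)$ is the number of standard deviations by which the mean can move when a set of probability $m\le1/2$ is deleted. Robust statistics uses the same quantity under the name resilience (Steinhardt et al., 2018).

The main finding is that the rule needs $\Psi(\tau/n^*)$ to be small compared with $\epsilon$. With suitable batch sizes, $\Psi(\tau/n^*)=o(\epsilon)$ suffices for every chain satisfying (1). In the other direction, if $m$ is small and $\Psi(m)\ge3\epsilon$, then every accurate procedure based on the output needs order $\tau/m$ iterations, even when it is fed independent draws. For $n^*=\lceil K\rceil$, power-of-two batch sizes near $\sqrt n$ and nonantithetic chains, the two sides give a necessary and sufficient condition. That version of the rule uses no knowledge of $\tau$ or $F$.

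Several earlier papers let the chain vary. The closest is Pengel et al. (2024), who give sufficient simulation lengths for sequential rules under drift and minorization conditions and more than two moments. Our condition needs only two moments and (1), and it is also necessary.

Moulines et al. (2025) bound the moments of the error of overlapping BM for bounded output from a uniformly ergodic chain with mixing time $t$. Their bound has order $t^3n^{-1/2}+t^2(b_n/n)^{1/2}+t^2b_n^{-1/2}$, so it gives consistency for a variance of order one when $n\gg t^8$. For nonoverlapping BM with the power-of-two schedule, Lemma 2 below gives consistency in probability from $n\gg\tau^2$ onward, simultaneously in $n$.

For bounded output, a term of order $\tau/\epsilon$ already appears in Bernstein bounds (Paulin, 2015). It also appears in the algorithm of Cousins et al. (2020), which takes a bound on $\tau$ as input and has finite-sample guarantees with logarithmic overhead. These results do not concern the rule (2).

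Our lower bound uses a familiar device, a set of small probability that the simulation does not visit (Bahadur and Savage, 1956; Hsu et al., 2019). That independence samplers can stick in the tails is also well known (Roberts, 1999). What is new is that this obstruction sets the exact threshold for the unmodified BM rule above, for every $F$ with finite variance.

Section 2 states the general upper and lower bounds. Section 3 derives the thresholds for expectations and quantiles. Section 4 gives two examples and a discussion. The proofs are in the appendices.

## 2 Uniformly valid fixed-width procedures

All limits are as $\epsilon\to0$. The state space, the kernel, $g$, $\tau$, $n^*$ and the batch sizes may depend on $\epsilon$. A limit that holds for all such choices from a class therefore holds uniformly over that class.

We consider batch sizes for which, for some $b^*>0$,
$$
\tfrac12\, b^*\sqrt{n/n^*}\le b_n\le 2\,b^*\sqrt{n/n^*}\qquad(n\ge n^*). \tag{3}
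$$
Call the schedule *sparse* if the number of values that $b_n$ takes on any range $N\le n\le4N$ is bounded by a fixed constant. Powers of two, which Flegal and Gong suggest as a way to save memory, form a sparse schedule. Set $\ell=1$ for a sparse schedule and $\ell=\log n^*$ otherwise.

The following is proved in Appendix B.

**Theorem 1.** *Suppose $F$ is fixed, or more generally that $F$ ranges over a family in which $(Y_0-\theta)^2/\lambda^2$ is uniformly integrable and $\lambda$ is bounded away from zero. Assume (1), (3), $n^*\ge K$ and*
$$
\ell\sqrt K\,\Psi(\tau/n^*)\to0,\qquad \tau/b^*\to0,\qquad \ell^2b^*/n^*\to0. \tag{4}
$$

*(a) For each $\alpha>0$,*
$$
\Pr\big(T\le(1+\alpha)\max\{n^*,\,K\sigma^2(g)/\lambda^2\}\big)\to1 .
$$
*Moreover $\hat\lambda_T/\lambda\to1$ in probability, and*
$$
\liminf\ \Pr\big(|\hat\theta_T-\theta|<\epsilon\hat\lambda_T/2\big)\ge1-\delta .
$$
*The last statement also holds with $\lambda$ in place of $\hat\lambda_T$.*

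*(b) If in addition $n^*=O(K)$ and the chain is nonantithetic, then $Z_T\stackrel d\to \mathrm N(0,1)$. In particular $\Pr(\theta\in C[T])\to1-\delta$.*

Only the first condition in (4) is a real constraint. It implies $\tau/n^*\to0$, and then a sparse schedule with $b^*=\sqrt{\tau n^*}$ satisfies the other two.

*Remark 1.* The proof does not go through consistency of $\hat\sigma_n$ for $\sigma(g)$. It shows that the stopping time and the Monte Carlo error are both governed by a Winsorized version of $g$. This is why two moments suffice.

We now construct the sampler behind the lower bound. Fix $F$, $\tau$ and $m\in(0,1/2]$. Let $\pi$ be uniform on $(0,1)$ and let $g=F^{-1}$. Of the two intervals $(0,m)$ and $(1-m,1)$, let $A$ be one with the larger value of $|\int_A(g-\theta)\,d\pi|$. Put $\pi_0=\pi(\cdot\mid A^c)$. We compare two simulations.

- Under $\Pr_0$, the $X_i$ are independent draws from $\pi_0$. The mean and standard deviation of $g$ are then denoted $\theta_0$ and $\lambda_0$.
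- Under $\Pr_1$, $X$ is the stationary independence Metropolis sampler with target $\pi$ and proposal $\tau^{-1}\pi+(1-\tau^{-1})\pi_0$.

A *procedure* consists of a stopping time $\tilde T$ and an estimate $\tilde\theta$ computed from $X_0,\dots,X_{\tilde T-1}$, possibly with independent randomization. It may depend on $F$, $\tau$, $m$ and $\epsilon$. Call it *accurate* for a simulation if, with probability at least $1-\delta$, it stops and its error is at most $\epsilon/2$ times the standard deviation of $g$ under that simulation's target.

The next result holds for every $\epsilon$ and is proved in Appendix C.

**Theorem 2.** *The sampler under $\Pr_1$ is reversible, uniformly ergodic and nonantithetic. It has output distribution $F$ and relaxation time at most $\tau$. If $\Psi(m)\ge3\epsilon$, then every procedure that is accurate under both $\Pr_0$ and $\Pr_1$ satisfies*
$$
E_0\tilde T\ \ge\ (1-\delta)\Big(\frac\tau m-1\Big)\log\frac{(1-m)(1-\delta)}{\delta}.
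$$

Thus, for fixed $F$ and small $\epsilon$, every such procedure spends at least a constant times $\tau/\Psi^{-1}(3\epsilon)$ iterations on independent draws. By Theorem 1, the rule (2) with suitable batches is asymptotically accurate for both simulations whenever $n^*\ge K$ and $\Psi(\tau/n^*)=o(\epsilon)$. On independent draws it then stops at $(1+o_p(1))n^*$.

## 3 Applications

In this section $n^*=\lceil K\rceil$. Unless stated otherwise, $b_n$ is the largest power of two not exceeding $\sqrt n$. The user supplies only $\epsilon$ and $\delta$.

### 3.1 Expectations

Let $\mathcal S(F,\tau)$ be the class of stationary nonantithetic simulations, on arbitrary state spaces, with output distribution $F$ and relaxation time at most $\tau$. The following is proved in Appendix D.

**Theorem 3.** *Fix $F$ with finite positive variance. Let $\tau=\tau(\epsilon)$ and put $\Delta=\sqrt K\,\Psi(\tau/K)$.*

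*(a) $Z_T\stackrel d\to\mathrm N(0,1)$ uniformly over $\mathcal S(F,\tau)$ if and only if $\Delta\to0$.*

*(b) If $\Delta\to\infty$, then $\inf_{\mathcal S(F,\tau)}\Pr(\theta\in C[T])\to0$.*

*(c) If $\Delta\to\infty$ and $m$ solves $\Psi(m)=3\epsilon$, then every procedure that is accurate under both $\Pr_0$ and $\Pr_1$ has $E_0\tilde T/K\to\infty$.*

*With $b_n=\lfloor\sqrt n\rfloor$, part (b) still holds, and $\Delta\log K\to0$ suffices for the uniform convergence in (a).*

Table 1 evaluates these conditions for four distributions. Its entries follow by integrating the quantile functions. A single $\epsilon$ removes the dependence on units, but the $\epsilon$ that is needed still depends on the mixing rate and on the tails.

| $F$ | Order of $\Psi(m)$ | $\Delta\to0$ if and only if | Order of $\tau/\Psi^{-1}(3\epsilon)$ |
|---|---|---|---|
| Bounded | $m$ | $K\gg\tau^2$ | $\tau\epsilon^{-1}$ |
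| Normal | $m\sqrt{\log(1/m)}$ | $K\gg\tau^2\log(2\tau)$ | $\tau\epsilon^{-1}\sqrt{\log(1/\epsilon)}$ |
| Exponential | $m\log(1/m)$ | $K\gg\tau^2\log^2(2\tau)$ | $\tau\epsilon^{-1}\log(1/\epsilon)$ |
| Pareto, index $p>2$ | $m^{1-1/p}$ | $K\gg\tau^{2(p-1)/(p-2)}$ | $\tau\epsilon^{-p/(p-1)}$ |

Table 1: The effective sample size that the rule must demand, and the lower bound on effort from Theorem 2. Here $x\gg y$ means $x/y\to\infty$.

### 3.2 Quantiles

Fix $q\in(0,1)$ and let $F$ be continuous. Let $F_n$ be the empirical distribution function of $Y_0,\dots,Y_{n-1}$, and put $\xi_q=F^{-1}(q)$ and $\hat\xi_n=F_n^{-1}(q)$. Let $\hat\sigma_{n,q}^2$ be the BM estimator computed from the indicators $I(Y_i\le\hat\xi_n)$, as in Doss et al. (2014).

The relative rule compares the standard error of $\hat\xi_n$ with the asymptotic standard deviation under independent sampling. Both contain the same estimated density, which cancels. Up to the scaling of the term $1/n$, the rule is
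$$
T_q=\inf\{n\ge n^*:\ 2z\hat\sigma_{n,q}/\sqrt n+1/n\le\epsilon\sqrt{q(1-q)}\}.
$$
We pair it with the order statistic interval of Woodruff (1952), which also needs no density:
$$
C_q=\big[F_{T_q}^{-1}(q-w),\ F_{T_q}^{-1}(q+w)\big),\qquad w=z\hat\sigma_{T_q,q}/\sqrt{T_q}.
$$
Here $F_n^{-1}(u)=-\infty$ for $u\le0$ and $F_n^{-1}(u)=+\infty$ for $u>1$. When $w>0$, the interval contains $\xi_q$ exactly when $-z\le Z_q<z$, where
$$
Z_q=\sqrt{T_q}\,\{F_{T_q}(\xi_q)-q\}/\hat\sigma_{T_q,q}.
$$
The following is proved in Appendix E.

**Theorem 4.** *Consider all stationary nonantithetic simulations with continuous $F$ and relaxation time at most $\tau$. Then $Z_q\stackrel d\to\mathrm N(0,1)$ uniformly over this class if and only if $\tau/\sqrt K\to0$. In that case $\Pr(\xi_q\in C_q)\to1-\delta$ uniformly. If $\tau/\sqrt K\to\infty$, the infimum of the coverage tends to zero. With $b_n=\lfloor\sqrt n\rfloor$, the condition $\tau\log K/\sqrt K\to0$ suffices for the uniform convergence.*

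No moments, density or functional CLT for sample quantiles are assumed.

## 4 Examples

### 4.1 Exponential distribution

Flegal and Gong's first example is an independence sampler for the Exp(1) distribution. For this target and $m\le 1/2$,
$$
\Psi(m)=-m\log m-(1-m)\log(1-m).
$$
Take their recommended $\epsilon=0.02$ and let $\delta=0.05$, so that $K\approx38{,}415$. Since $\Psi(0.011)>0.06$, Theorem 2 gives
$$
E_0\tilde T\ge0.95\,(\tau/0.011-1)\log(0.989\times19)\ge250\,\tau .
$$
Consider any procedure that averages at most $K$ iterations on independent draws from the truncated exponential and is accurate there. Once $\tau\ge154$, it is inaccurate for some independence sampler for Exp(1) with relaxation time at most $\tau$. That sampler gives no warning: until it enters the upper tail, it accepts every proposal.

### 4.2 Smaller batches

For bounded output, batch sizes of order $\sqrt n$ reach the limit $\tau=o(\sqrt K)$ set by Theorem 3(c). No smaller order does. This excludes, for example, any fixed multiple of $n^{1/3}$. The proof is in Appendix F.

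**Proposition 1.** *Fix a nondegenerate $F$ with bounded support and a sequence of batch sizes $b_n=o(\sqrt n)$. Let $n^*=\lceil K\rceil$. Then there are $\tau=o(\sqrt K)$ and independence samplers in $\mathcal S(F,\tau)$ for which $\Pr(\theta\in C[T])\to0$.*

### 4.3 Discussion

Theorem 3 shows how far the guarantee of Flegal and Gong can be extended. With the tuning of Section 3, it holds uniformly over $\mathcal S(F,\tau)$ precisely when $\Delta\to0$. A better variance estimator cannot move this boundary to $\Delta\to\infty$ without raising the order of the cost on independent draws, because part (c) covers all procedures based on the output. Beyond the boundary, Theorem 1 supplies the remedy, which is a larger minimum effort together with suitably larger batches.

The results have limits. The upper bounds are asymptotic, and they assume a stationary start and $n^*\ge K$. The lower bound is a worst case and does not apply to methods that analyze the kernel itself. When $\Delta$ tends to a positive constant, we show that $Z_T$ is not uniformly Normal in the limit, but we do not compute the worst coverage at a given level. Nor do we determine the exact logarithmic factor for $b_n=\lfloor\sqrt n\rfloor$.

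## Appendix A: Preliminary lemmas

We write $x\lesssim y$ if $x\le Cy$ for a constant $C$ that does not depend on $\epsilon$ or on the chain. Put $S_n(\varphi)=\sum_{i<n}\varphi(X_i)$.

Let $\hat\sigma_n(\varphi)$ be the BM estimate for the output $\varphi(X_i)$. With $a=a_n$ and $b=b_n$, it equals $\{b(a-1)\}^{-1/2}$ times the Euclidean norm of the vector
$$
\big(S_{jb}(\varphi)-S_{(j-1)b}(\varphi)-(b/n)S_n(\varphi)\big)_{j\le a}. \tag{5}
$$
Hence $\hat\sigma_n$ is a seminorm that vanishes on constants. For $b\le n/4$, the Cauchy–Schwarz inequality and comparison with the $\ell^1$ norm give
$$
\hat\sigma_n(\varphi)^2\le\frac{S_n(\varphi^2)}{a-1},\qquad \hat\sigma_n(\varphi)\le\frac{3S_n(|\varphi|)}{\sqrt n}. \tag{6}
$$
The first bound and the ergodic theorem show that $T<\infty$ with probability one. We also use the maximal ergodic inequality,
$$
\Pr\Big(\sup_nS_n(|\varphi|)/n>x\Big)\le\pi|\varphi|/x. \tag{7}
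$$

Define $\mathcal E(\varphi)=\langle\varphi,(I-P)\varphi\rangle=\frac12E\{\varphi(X_1)-\varphi(X_0)\}^2$. Condition (1) implies
$$
\operatorname{Var}_\pi\varphi\le\tau\,\mathcal E(\varphi),\qquad \operatorname{Var}S_n(\varphi)\le2n\tau\operatorname{Var}_\pi\varphi. \tag{8}
$$

For centered $f\in L^2(\pi)$, let $h=\sum_{k\ge0}P^kf$, so that $h-Ph=f$. Put $v=v(f)=\mathcal E(h)$ and $\sigma=\sigma(f)$. The martingale decomposition of Gordin and Lifšic (1978) is
$$
S_n(f)=M_n+h(X_0)-h(X_n),\qquad M_n=\sum_{i=1}^nD_i,\qquad D_i=h(X_i)-Ph(X_{i-1}). \tag{9}
$$
Atchadé and Cattaneo (2014) develop such decompositions for variance estimators. Since $\sigma^2=ED_1^2=\|h\|_2^2-\|h-f\|_2^2$ and $v=\langle h,f\rangle$, we have
$$
\sigma^2+\|f\|_2^2=2v,\qquad\|h\|_2^2\le\tau v,\qquad\|h\|_2\le\tau\|f\|_2,\qquad v\le\tau\|f\|_2^2. \tag{10}
$$
Write $[M]_n=\sum_{i\le n}D_i^2$, and let $\langle M\rangle_n$ be its predictable compensator.

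The first lemma is the source of the sharp dependence on $\tau$. The function $h$ need not be bounded, so we apply the Poincaré inequality to its powers. This device is classical; see, for example, Aida and Stroock (1994).

**Lemma 1.** *Let $\pi f=0$, $|f|\le H$ and $J=\tau H$. For $n\ge\tau$ and $u\ge2J$ with $u>0$:*

1. $\pi h^4\lesssim\tau J^2v$ *and* $ED_1^4\lesssim J^2v$;
2. $E(\langle M\rangle_n-n\sigma^2)^2+E([M]_n-n\sigma^2)^2\lesssim nJ^2v$;
3. $E\max_{t\le n}M_t^4\lesssim n^2v^2+nJ^2v$;
4. $\Pr(\max_{t\le n}|h(X_t)|>u)\lesssim nJ^2v/u^4$.

*Proof.* Part 1. Interpolation between $L^2$ and $L^\infty$ shows that $\|P^kf\|_4$ decays geometrically, so $h\in L^4$. Let $\psi(x)$ be any of $x^2$, $x_+^2$ and $x_-^2$. Jensen's inequality and convexity give
$$
\psi(h)-P\psi(h)\le\psi(h)-\psi(Ph)\le\psi'(h)f .
$$
Multiplying by $\psi(h)\ge0$ and integrating,
$$
\mathcal E(\psi(h))\le2H\|h\|_3^3\le2H\|h\|_2\|h\|_4^2 .
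$$
Apply (8) to $h^2$ and use $\|h\|_2\le J$. This gives
$$
\|h\|_4^4\le\|h\|_2^4+2J\|h\|_2\|h\|_4^2\le3J\|h\|_2\|h\|_4^2 .
$$
So $\|h\|_4^2\le3J\|h\|_2$, and (10) yields
$$
\pi h^4\le9\tau J^2v,\qquad \mathcal E(\psi(h))\le6J^2v. \tag{11}
$$
For $x,y\ge0$ we have $(x-y)^4\le(x^2-y^2)^2$. Applying this to $h_+$ and $h_-$ gives
$$
E\{h(X_1)-h(X_0)\}^4\le16\{\mathcal E(h_+^2)+\mathcal E(h_-^2)\}\lesssim J^2v .
$$
The variable $D_1$ is $h(X_1)-h(X_0)$ minus its conditional mean, so $ED_1^4\lesssim J^2v$.

Part 2. We have $\langle M\rangle_n=S_n(V)$, where
$$
V=P(h^2)-(Ph)^2=(P-I)(h^2)+f\,(h+Ph).
$$
The sum $S_n((P-I)h^2)$ equals $h^2(X_n)-h^2(X_0)$ minus a martingale whose increments have variance at most $2\mathcal E(h^2)$. By (11), its second moment is $\lesssim(\tau+n)J^2v$.

The function $f(h+Ph)$ has mean $\sigma^2$ and $L^2$ norm at most $2H\|h\|_2$. By (8) and (10), its sum has variance at most $8nJ^2v$. Finally, $[M]-\langle M\rangle$ is a martingale whose increments have variance at most $ED_1^4$.

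Part 3. The Burkholder–Davis–Gundy inequality bounds the left side by a constant times $E[M]_n^2$. Now use part 2 and $\sigma^2\le2v$.

Part 4. By (9),
$$
\max_{t\le\tau}|h(X_t)|\le J+|h(X_0)|+\max_{t\le\tau}|M_t| .
$$
Since $\tau v\le J^2$, parts 1 and 3 show that the last two terms have fourth moments $\lesssim\tau J^2v$. Apply Markov's inequality on each of $\lceil n/\tau\rceil$ blocks. ∎

**Lemma 2.** *Let $f$ be as in Lemma 1, and let $s>0$ satisfy $v\le s^2$. Both may depend on $\epsilon$. Assume (3), $\tau/b^*\to0$ and $\ell^2\eta\to0$, where*
$$
\eta=\frac{b^*}{n^*}+\frac{J^2}{s^2n^*}.
$$
*Then $\sup_{n\ge n^*}|\hat\sigma_n(f)-\sigma|=o_p(s)$.*

*Proof.* Rescale so that $s=1$. Then $v\le1$ and $\sigma^2\le2$. Choose $\omega\to\infty$ with $\omega^2\ell^2\eta\to0$, and fix $\alpha\in(0,1)$. For $k\ge0$ put
$$
N=4^kn^*,\qquad \bar b=\lceil2^{k+2}b^*\rceil,\qquad u^2=\frac N{\omega\ell(k+1)} .
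$$
The batch sizes used for $N\le n\le4N$ lie in $[2^{k-1}b^*,\bar b]$. Their number $L_k$ satisfies $\log L_k\lesssim\ell(k+1)$. Uniformly in $k$, we have $\bar b/N\to0$, $\tau/N\to0$ and $J/u\to0$.

Let $G_k$ be the event that the following hold for all $0\le r\le t\le4N$:

- $|M_t-M_r|\le u$ whenever $t-r\le\bar b$;
- $|h(X_t)|\le u$;
- $|[M]_t-t\sigma^2|\le\alpha^2N$ and $\langle M\rangle_t\le9N$;
- $|M_t|\le\alpha N/\sqrt{\bar b}$.

For the first condition, use Lemma 1(3) on $O(N/\bar b)$ windows of length $2\bar b$. For the second, use Lemma 1(4). For the third, use Lemma 1(2) at $4N$ and at the multiples of $\lfloor\alpha^2N/4\rfloor$, together with monotonicity. For the fourth, use Doob's inequality. With constants depending on $\alpha$, we obtain
$$
\Pr(G_k^c)\lesssim\frac{N(\bar b+J^2)}{u^4}+\frac{J^2+\bar b}N\lesssim\omega^2\ell^2\eta\,(k+1)^22^{-k}.
$$
The sum over $k$ tends to zero.

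Now fix a batch size $b$ used in the $k$th range. We bound two error terms with exponentially small failure probabilities.

*Cross terms.* Put $\zeta_i=M_{i-1}-M_{b\lfloor(i-1)/b\rfloor}$, and define the martingale $W_t=\sum_{i\le t}\zeta_iI(|\zeta_i|\le u)D_i$. On $G_k$ we have $[W]_{4N}+\langle W\rangle_{4N}\le18u^2N$, and for $ab\le4N$,
$$
\sum_{j\le a}(M_{jb}-M_{(j-1)b})^2=[M]_{ab}+2W_{ab}.
$$
For each real $\beta$, the process $\exp\{\beta W_t-\beta^2([W]_t+\langle W\rangle_t)/2\}$ is a supermartingale (Bercu and Touati, 2008). This follows from $e^{x-x^2/2}\le1+x+x^2/2$. The maximal inequality for nonnegative supermartingales gives
$$
\Pr\Big(G_k,\ \max_{t\le4N}|W_t|>\alpha^2N\Big)\le2\exp\{-\alpha^4N/(36u^2)\}. \tag{12}
$$

*Batch endpoints.* Put $\varphi=\min(h^2/u^2,1)$, $\bar a=\lfloor4N/b\rfloor+1$ and $\rho=(1-1/\tau)^b$. Eventually $\rho\le1/3$. By (1), the operator $\sqrt\varphi\,P^{db}\sqrt\varphi$ has norm at most $\pi\varphi+\rho^d$. So for $j_1<\dots<j_r$,
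$$
E\prod_{i\le r}\varphi(X_{j_ib})\le\pi\varphi\prod_{i<r}\big(\pi\varphi+\rho^{\,j_{i+1}-j_i}\big).
$$
Expand the right side, and regard each factor $\pi\varphi$ as starting a new cluster of indices. There are at most $\bar a^{\,l}/l!$ choices for the starting points of $l$ clusters. The sum over the continuations of one cluster is at most $\sum_{t\ge0}\{\rho/(1-\rho)\}^t\le2$. Therefore
$$
E\prod_{0\le j<\bar a}\{1+\varphi(X_{jb})\}\le\exp(2\bar a\,\pi\varphi)\le\exp\{10N\tau/(bu^2)\}.
$$
Since $e^{x/2}\le1+x$ on $[0,1]$ and $\tau/b\to0$, it follows that eventually
$$
\Pr\Big(G_k,\ \sum_{0\le j<\bar a}h(X_{jb})^2>\alpha^2N\Big)\le\exp\{-\alpha^2N/(4u^2)\}. \tag{13}
$$

Because $N/u^2=\omega\ell(k+1)$, the bounds (12) and (13) sum to $o(1)$ over all $k$ and all $L_k$ batch sizes. So with probability tending to one, every $G_k$ occurs and none of the events in (12) and (13) occurs.

On this event, let $N\le n\le4N$, $a=a_n$ and $b=b_n$. By (9), the distance between the vector (5) for $f$ and the vector $(M_{jb}-M_{(j-1)b})_{j\le a}$ is at most
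$$
2\alpha\sqrt N+\sqrt{\bar b/N}\,|S_n(f)|\le3\alpha\sqrt N+2u .
$$
The squared norm of the second vector is within $3\alpha^2N$ of $ab\sigma^2$. Dividing by $\sqrt{b(a-1)}\ge\sqrt{N/2}$ gives $|\hat\sigma_n(f)-\sigma|\le8\alpha+o(1)$, uniformly in $n$ and $k$. Since $\alpha$ was arbitrary, the lemma follows. ∎

**Lemma 3.** *Let $f$ be as in Lemma 1, with $v\le s^2$ and $\sigma/s\to r$. Suppose the integers $n_0$ satisfy $\tau/n_0\to0$ and $J^2/(s^2n_0)\to0$. If a random index $T'$ satisfies $T'/n_0\to1$ in probability, then*
$$
S_{T'}(f)/(s\sqrt{n_0})\stackrel d\to\mathrm N(0,r^2).
$$

*Proof.* Take $s=1$. By Lemma 1, $\langle M\rangle_{n_0}/n_0\to r^2$ in probability and $ED_1^4/n_0\to0$. These are the variance and Lyapunov conditions of the martingale CLT (Hall and Heyde, 1980, Section 3.2). Hence $M_{n_0}/\sqrt{n_0}\stackrel d\to\mathrm N(0,r^2)$.

Doob's inequality gives $E\max_{|t-n_0|\le\alpha n_0}(M_t-M_{n_0})^2\lesssim\alpha n_0$, so $M_{T'}-M_{n_0}=o_p(\sqrt{n_0})$. By Lemma 1(4), $\max_{t\le2n_0}|h(X_t)|=o_p(\sqrt{n_0})$. Now use (9). ∎

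**Lemma 4.** *If $\tau/n^*\to0$ and $(Y_0-\theta)^2/\lambda^2$ is uniformly integrable, then $\sup_{n\ge n^*}|\hat\lambda_n/\lambda-1|\to0$ in probability.*

*Proof.* Standardize $g$. It suffices to show that $\sup_{n\ge n^*}|S_n(\varphi)/n-\pi\varphi|\to0$ for $\varphi=g$ and $\varphi=g^2$. By (7) and uniform integrability, we may truncate $\varphi$ at a fixed level. Apply Chebyshev's inequality and (8) at the times $\lceil(1+\alpha)^kn^*\rceil$. For fixed $\alpha$, the failure probabilities sum to $O(\tau/n^*)$. Between these times, the average of a bounded function changes by $O(\alpha)$. ∎

## Appendix B: Proof of Theorem 1

Standardize so that $\theta=0$ and $\lambda=1$. The original standard deviations are bounded away from zero and $n^*\ge K$. So the stopping criterion becomes
$$
\hat\sigma_n\sqrt{K/n}+o(1)\le\hat\lambda_n, \tag{14}
$$
where the $o(1)$ term is uniform over $n\ge n^*$.

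Put $m=\tau/n^*$, which tends to zero by (4). Let $\tilde g$ be $g$ clipped to the interval $[F^{-1}(m),F^{-1}(1-m)]$, and let $H$ be the length of that interval. Set $f=\tilde g-\pi\tilde g$, so that $|f|\le H$. The definition of $\Psi$ gives
$$
\pi|g-\tilde g|+mH=\Psi(m).
$$
Therefore
$$
J=\tau H\le n^*\Psi(m),\qquad\pi|g-f|\le2\Psi(m). \tag{15}
$$
Clipping is a contraction, so $\|f\|_2\le1$. The clipping interval contains a median, which lies in $[-2,2]$. Thus $|g-\tilde g|\le|g|+2$, and $g=\tilde g$ outside a set of probability at most $2m$. Uniform integrability gives $\|f\|_2\to1$.

Define
$$
s^2=\max\{n^*/K,\ \sigma^2(f)\}\ge1,\qquad n_0=\lceil Ks^2\rceil .
$$
By (10), $v(f)\le s^2$. By (15), $J^2/(s^2n^*)\le K\Psi(m)^2$. So (4) implies the hypotheses of Lemma 2.

By (7) and (15), $\sup_nS_n(|g-f|)/n=o_p(K^{-1/2})$. Combining this with (6) and Lemma 2,
$$
\sup_{n^*\le n\le2n_0}|\hat\sigma_n-\sigma(f)|=o_p(s),\qquad \max_{n\le2n_0}|S_n(g-f)|=o_p(s\sqrt{n_0}). \tag{16}
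$$

Fix $\alpha\in(0,1)$. By Lemma 4, the right side of (14) tends to one in probability, uniformly in $n\ge n^*$. At $n=\lceil(1+\alpha)n_0\rceil$, the left side is at most $(1+\alpha)^{-1/2}+o_p(1)$. The range $n^*\le n\le(1-\alpha)n_0$ is empty unless $s=\sigma(f)$. In that case the left side is at least $(1-\alpha)^{-1/2}(1-o_p(1))$ throughout the range. Hence $T/n_0\to1$ in probability.

It suffices to argue along subsequences on which $\sigma(f)/s\to r\in[0,1]$. Lemma 3 and (16) give
$$
\frac{S_T(g)}{s\sqrt{n_0}}\stackrel d\to\mathrm N(0,r^2),\qquad\text{and hence}\qquad\sqrt K\,\hat\theta_T\stackrel d\to\mathrm N(0,r^2).
$$
Since $\epsilon/2=z/\sqrt K$, $\hat\lambda_T\to1$ and $r\le1$, the coverage statements in (a) follow.

Under the assumptions of (b), $\sigma(f)\ge\|f\|_2\to1$ and $n^*/K$ is bounded, so $r>0$. By (16), $\hat\sigma_T/s\to r$ in probability. Therefore $Z_T\stackrel d\to\mathrm N(0,1)$.

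It remains to prove the bound on $T$ in (a). This is immediate when $s^2=n^*/K$, so consider a subsequence with $s=\sigma(f)$. There $S_{n_0}(g)/(s\sqrt{n_0})\stackrel d\to\mathrm N(0,1)$. Use Fatou's lemma, and then (9) and (10) for $g$:
$$
(1-o(1))\,s\le\frac{\|S_{n_0}(g)\|_2}{\sqrt{n_0}}\le\sigma(g)+\sqrt{\frac{2\tau\{\sigma^2(g)+1\}}{n_0}} .
$$
Since $\tau/n_0\to0$ and $s\ge1$, we get $s\le(1+o(1))\sigma(g)$. ∎

## Appendix C: Proof of Theorem 2

The proposal density equals $1/\tau$ on $A$ and a constant $c\ge1$ on $A^c$. The density of an accepted move from $x$ to $y$ is the smaller of the proposal densities at $x$ and $y$, namely
$$
1/\tau+(c-1/\tau)\,I(x\notin A)\,I(y\notin A).
$$
So $P$ is the sum of two positive semidefinite operators of rank at most one and multiplication by the rejection probability. It is therefore self-adjoint and positive semidefinite, and the chain is nonantithetic. Also $P(x,\cdot)\ge\pi/\tau$ for all $x$, which gives uniform ergodicity and (1).

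From $x\notin A$ every proposal is accepted, and the restriction of $P(x,\cdot)$ to $A^c$ is $(1-m/\tau)\pi_0$. The restriction of $\pi$ to $A^c$ is $(1-m)\pi_0$. Let $G$ be any event determined by the path up to termination. Keeping only the paths that avoid $A$, and summing over the values of $\tilde T$, gives
$$
\Pr\nolimits_1(G)\ge(1-m)\,E_0\big[(1-m/\tau)^{\tilde T}I_G\big]. \tag{17}
$$

The integrals of $g-\theta$ over $(1-m,1)$ and over $(0,m)$ differ by $\lambda\Psi(m)$. By the choice of $A$,
$$
|\theta_0-\theta|\ge\Big|\int_A(g-\theta)\,d\pi\Big|\ge\lambda\Psi(m)/2. \tag{18}
$$
Also $\lambda_0^2\le\lambda^2/(1-m)\le2\lambda^2$.

Take $G=\{\tilde T<\infty,\ |\tilde\theta-\theta_0|\le\epsilon\lambda_0/2\}$. On $G$ we have $|\tilde\theta-\theta|\ge(3-\sqrt2)\epsilon\lambda/2>\epsilon\lambda/2$. Accuracy therefore gives $\Pr_0(G)\ge1-\delta$ and $\Pr_1(G)\le\delta$. By (17) and Jensen's inequality,
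$$
\delta\ge(1-m)(1-\delta)(1-m/\tau)^{E_0[\tilde T\mid G]} .
$$
Take logarithms, and use $-\log(1-m/\tau)\le(\tau/m-1)^{-1}$ and $E_0\tilde T\ge(1-\delta)E_0[\tilde T\mid G]$. ∎

## Appendix D: Proof of Theorem 3

*Sufficiency in (a).* Concavity gives $\Psi(m)\ge2\Psi(1/2)\min(m,1/2)$, and $\Psi(1/2)>0$. So $\Delta\to0$ implies $\tau/\sqrt K\to0$. Apply Theorem 1(b) with $b^*=\sqrt{n^*}$. The same argument covers $b_n=\lfloor\sqrt n\rfloor$ when $\Delta\log K\to0$.

*Necessity in (a).* Suppose $\Delta\ge d>0$ along a subsequence. Choose $m\le\tau/K$ with $\sqrt K\,\Psi(m)=d$, and use the construction of Section 2. Then $m\to0$ and $\lambda_0\to\lambda$.

Since $\pi_0\le2\pi$, the output distributions under $\Pr_0$ satisfy the uniform integrability assumption of Theorem 1. By the Cauchy–Schwarz inequality, their functions $\Psi$ are uniformly $o(\sqrt u)$ as $u\to0$. So Theorem 1 applies under $\Pr_0$ with relaxation time one. It gives $T/K\to1$ and $\hat\lambda_T\to\lambda$ in probability, and
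$$
\sqrt T(\hat\theta_T-\theta_0)/\hat\sigma_T\stackrel d\to\mathrm N(0,1).
$$
By (2) and (18),
$$
\sqrt T\,|\theta_0-\theta|/\hat\sigma_T\ge\sqrt K\,|\theta_0-\theta|/\hat\lambda_T\ge d/2-o_p(1).
$$
Pass to a subsequence on which $\theta_0-\theta$ has constant sign. We take it to be positive, the other case being symmetric. Apply (17) to $G=\{Z_T>x,\ T\le2K\}$, noting that $m/\tau\le1/K$. With $\Phi$ the standard Normal distribution function,
$$
\liminf\ \Pr\nolimits_1(Z_T>x)\ge e^{-2}\{1-\Phi(x-d/2)\}. \tag{19}
$$
For large $x$, the right side exceeds $1-\Phi(x)$. So $Z_T$ does not converge to $\mathrm N(0,1)$ under $\Pr_1$.

*Part (b).* Take $m=\min\{\tau/(K\sqrt\Delta),\,K^{-1/4}\}$. Then $m\to0$ and $mK/\tau\to0$. By concavity, $\sqrt K\,\Psi(m)\to\infty$.

For either batch schedule, independence gives $E_0\hat\sigma_n^2\le2\lambda_0^2$. Markov's inequality at $n=\lceil CK\rceil$ for large $C$, together with Lemma 4, shows that $T=O_p(K)$ under $\Pr_0$. Kolmogorov's inequality and $T\ge K$ then give $\hat\theta_T-\theta_0=O_p(K^{-1/2})$.

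The half-width of $C[T]$ is at most $z\hat\lambda_T/\sqrt K$. So (18) implies $\Pr_0(\theta\notin C[T])\to1$. Since $(1-m/\tau)^T\to1$ in $\Pr_0$-probability, (17) gives $\Pr_1(\theta\notin C[T])\to1$.

*Part (c).* Here $m\to0$ and $\Psi(\tau/K)/\Psi(m)=\Delta/(6z)\to\infty$. By concavity, $\tau/(mK)\ge\Delta/(6z)$ eventually. Apply Theorem 2, recalling that $\delta<1/2$. ∎

## Appendix E: Proof of Theorem 4

Replacing $Y_i$ by $F(Y_i)$ almost surely changes neither $T_q$ nor $Z_q$. So assume $F$ is uniform on $(0,1)$. Constants may depend on $q$.

*Sufficiency.* Suppose $\ell\tau/\sqrt K\to0$. Put $f=I(g\le q)-q$, $\kappa^2=q(1-q)$ and $\sigma=\sigma(f)$. Then $\kappa^2\le\sigma^2\le2\tau$ and $v(f)\le\sigma^2$. Lemma 2, with $s=\sigma$ and $J=\tau$, gives $\sup_{n\ge n^*}|\hat\sigma_n(f)-\sigma|=o_p(\sigma)$. We claim that
$$
\sup_{n\ge n^*}|\hat\sigma_{n,q}-\hat\sigma_n(f)|=o_p(\sigma). \tag{20}
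$$

Choose $\omega\to\infty$ with $\omega^2\tau/\sqrt K\to0$. For $k\ge0$ put
$$
N=4^kn^*,\qquad x=\omega(k+1),\qquad y=x\sigma/\sqrt N .
$$
Uniformly in $k$, we have $y\to0$ and $\tau y/\sigma^2\to0$.

Let $f_\pm=I(g\le q\pm y)-(q\pm y)$. The map $\varphi\mapsto v(\varphi)^{1/2}$ is a seminorm, so (10) gives $v(f_\pm)^{1/2}\le\sigma+\sqrt{\tau y}\le2\sigma$. By (9), Doob's inequality and Lemma 1(4),
$$
\Pr\Big(\max_{t\le4N}|S_t(f_\pm)|\ge yN\Big)\lesssim x^{-2}.
$$
These bounds sum to $o(1)$ over $k$. Outside these events, $F_n(q-y)<q<F_n(q+y)$ for $N\le n\le4N$. Hence
$$
|I(g\le\hat\xi_n)-I(g\le q)|\le\chi,\qquad\text{where }\chi=I(|g-q|\le y).
$$

Cover $[0,4N)$ by consecutive blocks of length $\bar b=\lceil2\sqrt N\rceil$, and let $\Gamma_i$ be the sum of $\chi(X_t)$ over the $i$th block. Each batch meets at most two blocks. Since $\chi\ge0$, the squared batch sums of $\chi$ add up to at most $2\sum_i\Gamma_i^2$. The centering term in (5) has squared norm at most $(\bar b/N)(\sum_i\Gamma_i)^2\lesssim\sum_i\Gamma_i^2$. Therefore, outside the same events,
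$$
\sup_{N\le n\le4N}|\hat\sigma_{n,q}-\hat\sigma_n(f)|^2\lesssim N^{-1}\sum_i\Gamma_i^2 .
$$
By (8), the right side has mean $\lesssim\bar by^2+\tau y\lesssim\sigma^2x^2\tau/\sqrt N$. The sum of these means over $k$ is $o(\sigma^2)$, which proves (20).

As in Appendix B, it follows that $T_q/n_0\to1$ in probability, where $n_0=\lceil K\sigma^2/\kappa^2\rceil\ge n^*$. Lemma 3 now gives $Z_q\stackrel d\to\mathrm N(0,1)$.

*Necessity.* Suppose $\tau/\sqrt K\ge d>0$ along a subsequence. Use the construction of Section 2 with uniform $F$, $m=d/\sqrt K$ and $A=(1-m,1)$.

Under $\Pr_0$, the sufficiency argument gives $T_q/K\to1$ and $\hat\sigma_{T_q,q}\to\kappa$ in probability. The indicators $I(Y_i\le q)$ are independent with mean $q/(1-m)$. By Lemma 3, the statistic $Z_q$, computed at the quantile $\xi_q=q$ of $F$, converges to $\mathrm N(qd/\kappa,1)$ under $\Pr_0$. Since $m/\tau\le1/K$, inequality (19) holds for $Z_q$ with $qd/\kappa$ in place of $d/2$. This rules out a standard Normal limit under $\Pr_1$.

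If $\tau/\sqrt K\to\infty$, let $d\to\infty$ so slowly that $m\to0$ and $mK/\tau\to0$. Then $Z_q\to\infty$ in $\Pr_0$-probability, and by (17) also in $\Pr_1$-probability. So the coverage tends to zero. ∎

## Appendix F: Proof of Proposition 1

Standardize $g$, and let $\bar b=\max_{n\le2n^*}b_n=o(\sqrt K)$. Use the sampler under $\Pr_1$ with
$$
\tau=\big\lceil(\bar b\sqrt K)^{1/2}\big\rceil,\qquad m=(\bar b\tau)^{-1/2}.
$$
Then $\tau=o(\sqrt K)$, $\bar bm\to0$ and $\tau m\to\infty$.

Write $g-\theta_0=f_1+f_2$, where $f_1=(g-\theta_0)I_{A^c}$ and $f_2=(g-\theta_0)I_A$. The form of the kernel in Appendix C gives $Pf_1=0$. So the $f_1(X_i)$ are bounded martingale differences. Also $\|f_1\|_2\to1$.

Fix $\alpha\in(0,1)$ and let $n=\lceil(1+\alpha)n^*\rceil$. The sum of the squared batch sums of $f_1$ differs from $S_{a_nb_n}(f_1^2)$ by a martingale of variance $O(n\bar b)$. By (8), $S_{a_nb_n}(f_1^2)/n\to1$ in probability. The centering term in (5) has norm $O_p(\sqrt{\bar b})$. Hence $\hat\sigma_n(f_1)\to1$ in probability.

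By (6), $E_1\hat\sigma_n(f_2)^2=O(\bar bm)\to0$. So $\hat\sigma_n\to1$ in probability. Since $\alpha$ was arbitrary, (14) and Lemma 4 give $T/n^*\to1$.

Now let $h$ solve $h-Ph=g$. The chain is reversible, so the Cauchy–Schwarz inequality for $\mathcal E$ gives
$$
\langle g,I_A\rangle^2\le\mathcal E(h)\,\mathcal E(I_A)\le v(g)\,m/\tau .
$$
By (18), the left side is at least a positive constant times $m^2$. Thus $v(g)\gtrsim\tau m\to\infty$, and $\sigma(g)\to\infty$ by (10).

Apply Lemma 3 with $f=g$, $s=\sigma(g)$ and $n_0=n^*$. It gives $\sqrt K\,\hat\theta_T/\sigma(g)\stackrel d\to\mathrm N(0,1)$, so $\sqrt K\,|\hat\theta_T|\to\infty$ in probability. The half-width of $C[T]$ is $O_p(K^{-1/2})$, so the coverage tends to zero. ∎
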